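# Empirical likelihood with massive private data: Wilks' theorem at a dimension-free privacy cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Split sample mean empirical likelihood (SSMEL) reduces $n$ observations to $K$ subset means of $r$ estimating functions, and gives tests that need no covariance estimate. We show that this advantage survives pure $\varepsilon$-differential privacy, under which an unrestricted covariance matrix cannot be estimated at all. We construct a private version of the SSMEL ratio that is computable in polynomial time and uses no bounds on the data. When $K\gg(r+\varepsilon^{-2})\log K$, and under moment conditions, it obeys Wilks' theorem and has the local power of the non-private, full-data test with known covariance. For normal data with $r=o(K)$, a private statistic equivalent to that test statistic exists if and only if $\varepsilon\sqrt K\to\infty$. We also find the minimax detection boundary with unknown covariance, with no logarithmic factors. It coincides with the boundary for known covariance.

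## 1. Introduction

Massive datasets are often spread over devices whose contents must remain confidential. Inference from such data usually requires a covariance matrix, which is much harder to obtain than a mean. Empirical likelihood (Owen, 1988; Qin and Lawless, 1994) avoids this step through Wilks' theorem. Liu, Chen and Yang (2023) brought that benefit to distributed data by applying empirical likelihood to $K$ subset means. Privacy is among their motivations. However, their statistic has no privacy guarantee, and a single subset can move it arbitrarily far.

Under differential privacy (Dwork et al., 2006), avoiding the covariance matrix becomes essential. Pure privacy does not permit its estimation without prior bounds. Even approximate privacy requires on the order of $r^{3/2}/\varepsilon$ observations in dimension $r$ (Narayanan, 2023). Brown et al. (2021, 2023) and Kuditipudi et al. (2023) estimate a mean without releasing a covariance matrix, but they need approximate privacy and at least order $r/\varepsilon$ observations.

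Private inference is well developed in fixed dimension. Smith (2011) obtained efficient estimators, and Dunsche et al. (2022) gave a Hotelling test for bounded data. Kazan et al. (2023) privatize an arbitrary test by splitting the sample, at a loss of power.

In growing dimension, the closest works are Canonne et al. (2020) and Narayanan (2022). The latter determines, up to logarithms, the sample size needed to test a normal mean with *known* covariance. It treats unknown covariance only under a known upper bound and in Euclidean distance. These results concern rates, and provide neither a chi-square calibration nor full asymptotic power.

This paper makes three contributions.

First, we construct a version of the SSMEL ratio that has small sensitivity on every dataset, is invariant under linear transformations of the estimating functions, and is computed by semidefinite programming.

Second, we prove that its private release is asymptotically equivalent to the full-data statistic with known covariance. Dimension and privacy enter the required number of subsets through the sum $r+\varepsilon^{-2}$. In contrast, perturbing the mean vector requires $K\gg r\varepsilon^{-2}$ even with known covariance. We also obtain profile tests and an efficient estimator in fixed dimension.

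Finally, we show that the privacy conditions are necessary up to a logarithm for light tails, and also for heavy tails in fixed dimension. For normal data we remove the logarithm. In the range $K\gtrsim r$, this strengthens Narayanan's theorem by removing both its logarithmic factors and the knowledge of the covariance.

Section 2 defines the method, Section 3 states its asymptotic properties, and Section 4 describes the computation. Section 5 concludes. All proofs are in the Appendix.

## 2. Methodology

Let $x_1,\dots,x_n$ be independent copies of $X$, divided into $K$ subsets of size $m=n/K$. Let $g(x,\theta)\in\mathbb R^r$ be an estimating function, with $\theta\in\Theta\subset\mathbb R^p$. Write $\bar g^{(k)}(\theta)$ for its mean over subset $k$, and $\bar g(\theta)$ for its overall mean.

Fix $0<\varepsilon\le1$. A randomized statistic is *$\varepsilon$-private* if replacing one whole subset by arbitrary values changes the probability of every event by a factor of at most $e^\varepsilon$. This is user-level privacy (Levy et al., 2021). It also protects single observations, and it is ordinary differential privacy when $K=n$. The central processor is trusted, and the guarantee concerns what it releases.

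### 2.1. Split sample mean empirical likelihood

Let $Y=Y(\theta)$ be the $K\times r$ matrix with rows $Y_k^T$, where $Y_k=\sqrt m\,\bar g^{(k)}(\theta)$. The SSMEL minimizes $-2\sum_k\log w_k$ over positive weights with mean one such that $Y^Tw=0$. We use its Euclidean form (compare Owen, 1991),
$$
Q(Y)=\min\{\|w-\mathbf 1\|^2:Y^Tw=0\}=\mathbf 1^TH\mathbf 1,
$$
where $H$ is the orthogonal projection onto the column space of $Y$. Put
$$
S=\sum_kY_k,\qquad A=Y^TY,\qquad u=H\mathbf 1 .
$$
If $A$ is nonsingular, then $Q=S^TA^{-1}S$.

### 2.2. A private version

Fix $0<a\le1/12$ and an integer $L\ge1$. Set $\kappa=a/(17L)$ and $\gamma_t=2+t/L$ for $t=0,\dots,L$. Define
$$
V_t(Y)=\min\Big\{M_{00}+2a\sum_k(1-s_k)\Big\}.
$$
The minimum is over $s,d\in[0,1]^K$, $w\in\mathbb R^K$, $Z\in\mathbb R^{K\times K}$ and symmetric matrices $M$ indexed by $0,\dots,K$. The constraints, for all $1\le i,j,k\le K$, are
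$$
\sum_kw_kY_k=0,\qquad d_jY_j=\sum_kZ_{kj}Y_k,\tag{1}
$$
$$
|w_k|\le\gamma_td_k,\qquad |Z_{kj}|\le\gamma_t\kappa d_k,\tag{2}
$$
$$
M\succeq F^TF,\quad\text{where }F=(w-s,\;Z)\in\mathbb R^{K\times(K+1)},\tag{3}
$$
$$
|M_{0j}|\le\gamma_ta,\qquad M_{jj}\le\gamma_ta,\qquad |M_{ij}|\le\gamma_t\kappa\quad(i\ne j).\tag{4}
$$
The zero point is always feasible.

The variable $s$ allows a subset to be discarded at cost $2a$. Column $j$ of $Z$ says how to replace subset $j$ by a small combination of the others. The matrix $M$ controls the effect of repeated replacements.

Our statistic is
$$
\tilde Q(Y)=\min\Big\{r+aL,\ \min_{0\le t\le L}\big[\max\{V_t(Y),r-aL\}+2at\big]\Big\}.\tag{5}
$$
Call $Y$ *regular* if $|u_j|\le a$, $H_{jj}\le a$ and $|H_{ij}|\le\kappa$ for all $j$ and all $i\neq j$.

**Theorem 1.** *The following hold for every real $K\times r$ matrix $Y$.*

1. *$\tilde Q(YB)=\tilde Q(Y)$ for every nonsingular $B$.*
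2. *If $Y'$ differs from $Y$ in one row, then $|\tilde Q(Y)-\tilde Q(Y')|\le76a$.*
3. *If $Y$ is regular, then $\tilde Q(Y)$ equals $Q(Y)$ truncated to $[r-aL,r+aL]$.*

Write $\tilde Q(\theta)=\tilde Q(Y(\theta))$. Let $\phi$ denote the first $q$ coordinates of $\theta$, and let $\zeta$ be an independent standard Laplace variable. We release one of
$$
\mathcal W(\theta)=\tilde Q(\theta)+\frac{80a}{\varepsilon}\zeta,\qquad
\mathcal J=\inf_\Theta\tilde Q+\frac{80a}{\varepsilon}\zeta,\qquad
\mathcal P(\phi_0)=\inf_{\phi=\phi_0}\tilde Q-\inf_\Theta\tilde Q+\frac{160a}{\varepsilon}\zeta .
$$
For estimation, we draw $\hat\theta$ from $\Theta_n=\Theta\cap n^{-1}\mathbb Z^p$ with probabilities proportional to $\exp\{-\varepsilon\tilde Q(\theta)/(160a)\}$.

An infimum preserves the bound in Theorem 1(2). Each of these four outputs is therefore $\varepsilon$-private, with no assumption on the data (Dwork et al., 2006; McSherry and Talwar, 2007).

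**Remark 1.** Extending a statistic from good datasets to all datasets is an established idea (Kasiviswanathan et al., 2013; Canonne et al., 2020). So is the use of semidefinite programs with small sensitivity (Hopkins et al., 2022). Brown et al. (2023, 2024) obtain invariance by controlling the leverages $H_{jj}$, which have order $r/K$. Here stability is governed by the off-diagonal entries of $H$, which have order $\sqrt r/K$. The new ingredient is the system (1)–(4), which is almost preserved when a subset is removed by Gaussian elimination.

## 3. Asymptotic properties

The distribution of $X$ and the quantities $K,m,\varepsilon$ may depend on $n$. The constants $c,C$ do not. Theorems 2 and 3 each specify a tail level $b=b_n$ and require
$$
b^2(r+\varepsilon^{-2})/K\to0.\tag{6}
$$
Choose $\omega\to\infty$ so slowly that (6) still holds with $\omega b$ in place of $b$. Set $a=\omega b\sqrt{r/K}$ and $L=\lceil\sqrt K/b\rceil$. Then, for large $n$,
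$$
a\to0,\qquad a/\varepsilon=o(\sqrt r),\qquad aL\ge\omega\sqrt r,\qquad \kappa\ge\frac{\omega b^2\sqrt r}{34K}.\tag{7}
$$

We first test a given value $\theta$, allowing $r$ and $p$ to grow. Let $\mu=\mathbb Eg(X,\theta)$, and let $\Omega=\operatorname{Var}g(X,\theta)$ be any nonsingular matrix. Put
$$
\xi=\Omega^{-1/2}\{g(X,\theta)-\mu\},\qquad \Lambda=n\mu^T\Omega^{-1}\mu,\qquad W^\circ=n\,\bar g(\theta)^T\Omega^{-1}\bar g(\theta).
$$
The oracle statistic $W^\circ$ uses all the data, knows $\Omega$, and is not private.

**Assumption 1.** For some $4\le\alpha<\infty$, $\mathbb E|e^T\xi|^\alpha\le C$ for all unit vectors $e$. Alternatively, $\mathbb E\exp\{(e^T\xi)^2/C\}\le2$ for all unit $e$, in which case we put $\alpha=\infty$.

**Assumption 2.** Either $r=o(n^{2/3})$, or $\xi$ and $-\xi$ have the same distribution.

**Theorem 2.** *Suppose that Assumptions 1–2 and (6) hold with $b=\sqrt{\log K}+(nK)^{1/\alpha}m^{-1/2}$. If $\Lambda=O(\sqrt r)$, then*
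$$
\mathcal W(\theta)=W^\circ+o_p(\sqrt r).\tag{8}
$$
*If $\Lambda/\sqrt r\to\infty$, then $\{\mathcal W(\theta)-r\}/\sqrt r\to\infty$ in probability.*

**Corollary 1.** *Under the conditions of Theorem 2, if $r$ is fixed and $\Lambda\to\Lambda_0<\infty$, then $\mathcal W(\theta)\xrightarrow{d}\chi^2_r(\Lambda_0)$. If $r\to\infty$ and $\Lambda/\sqrt{2r}\to\delta<\infty$, then*
$$
\frac{\mathcal W(\theta)-r}{\sqrt{2r}}\xrightarrow{d}N(\delta,1).
$$
*Thus $\chi^2_r$ critical values give the correct asymptotic size and the oracle's local power.*

**Remark 2.** We have $b\asymp\sqrt{\log K}$ if $\alpha=\infty$ or if $m^{\alpha-2}\ge K^4$. Condition (6) then reads $K\gg(r+\varepsilon^{-2})\log K$. With large subsets, four moments thus serve as well as sub-Gaussian tails. By Theorem 1(2), the conclusions persist if an adversary replaces $o\{\sqrt K/(\omega b)\}$ subsets.

For inference with estimated parameters, let $g$, $p$ and $r$ be fixed, and write $\mu(\theta)=\mathbb Eg(X,\theta)$.

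**Assumption 3.** $\Theta$ is compact and contains the ball of radius $c$ about $\theta_0$. Moreover, $\mu(\theta_0)=0$ and $\|\mu(\theta)\|\ge c\|\theta-\theta_0\|$.

**Assumption 4.** $\|g(x,\theta_0)\|\le\Gamma(x)$ and $\|g(x,\theta)-g(x,\theta')\|\le\Gamma(x)\|\theta-\theta'\|$, where $\mathbb E\Gamma(X)^\alpha\le C$ for some $2<\alpha<\infty$.

**Assumption 5.** $\mu(\theta)=G(\theta-\theta_0)+o(\|\theta-\theta_0\|)$ uniformly in $n$, and $\Omega=\operatorname{Var}g(X,\theta_0)\succeq cI$.

Let $\Sigma=(G^T\Omega^{-1}G)^{-1}$ and $\bar\theta=\theta_0-\Sigma G^T\Omega^{-1}\bar g(\theta_0)$. This is the first-order expansion of the full-data empirical likelihood estimator.

**Theorem 3.** *Suppose that Assumptions 3–5 and (6) hold with $b=\sqrt{\log K}+n^{1/(2\alpha-2)}m^{-1/2}$.*

1. *If $\phi_0$ is within $O(n^{-1/2})$ of the true $\phi$, then*
$$
\mathcal P(\phi_0)=n(\bar\phi-\phi_0)^T(\Sigma_{\phi\phi})^{-1}(\bar\phi-\phi_0)+o_p(1).
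$$
*In particular, $\mathcal P(\phi_0)\xrightarrow{d}\chi^2_q$ at the true value.*
2. *If $r>p$, then $\mathcal J\xrightarrow{d}\chi^2_{r-p}$.*
3. *If also $a\log n=o(\varepsilon)$, then $\hat\theta=\bar\theta+o_p(n^{-1/2})$, so $\hat\theta$ is efficient.*

The last two theorems concern optimality. Their lower bounds apply to all private procedures, including those that use more than the subset means.

**Theorem 4.** *Let $g(X,\theta)\sim N(\mu,\Omega)$, and put*
$$
\Lambda^*=\sqrt r+\frac{\sqrt r}{\varepsilon\sqrt K}+\frac1{\varepsilon^2K}.
$$

1. *There is an absolute constant $C$ with the following property. If $K\ge C(r+\varepsilon^{-1})$, some $\varepsilon$-private test of $\mu=0$ has, for every $\Omega$, size at most $0.05$ and power at least $0.95$ whenever $\Lambda\ge C\Lambda^*$. Conversely, let $\Lambda\le\Lambda^*/3$ and let $\Omega=I$ be known. Then the power of any $\varepsilon$-private test exceeds its size by at most $1/2$ at some $\mu$ with $n\|\mu\|^2=\Lambda$.*
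2. *Suppose $r=o(K)$. An $\varepsilon$-private statistic satisfying (8) for all $\Omega$ and all $\Lambda=O(\sqrt r)$ exists if and only if $\varepsilon\sqrt K\to\infty$.*

For $m=1$, the lower bound in part 1 is due to Narayanan (2022). We include a short proof.

**Theorem 5.** *Let $g(x,\theta)=x-\theta$, $\Theta=[-1,1]$, $\phi_0=0$ and $K\to\infty$. Suppose an $\varepsilon$-private statistic has the expansion in Theorem 3(1) for all sequences of distributions satisfying Assumptions 3–5 with $\theta_0=O(n^{-1/2})$. Then*
$$
\varepsilon\sqrt K\to\infty\qquad\text{and}\qquad\varepsilon\,n^{(\alpha-2)/(2\alpha-2)}\to\infty .
$$

These are exactly the conditions imposed by (6) in Theorem 3, apart from a factor $\sqrt{\log K}$ in the first. The second corresponds to the estimation rates of Barber and Duchi (2014) and Agarwal et al. (2025).

**Remark 3.** Tests based on subset means need $K\ge r$ even without privacy. Suppose $K<r$. Let the first $r-1$ columns of $Y$ form a standard normal matrix $B$, and let the last column be $B\beta+\delta\mathbf 1$ plus standard normal noise. Then $\Lambda=K\delta^2$ for every $\beta$. If $\beta\sim N(0,t^2I)$, the last column given $B$ is $N(\delta\mathbf 1,I+t^2BB^T)$. Since $BB^T$ is nonsingular, the total variation distance from the case $\delta=0$ vanishes as $t\to\infty$.

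## 4. Algorithm for distributed data

**Algorithm 1** (private SSMEL test of a value $\theta$).

1. Device $k$ sends $\bar g^{(k)}(\theta)$ to the central processor.
2. The processor computes $V_0,\dots,V_L$, each to accuracy $a$.
3. It evaluates (5), adds $80a\zeta/\varepsilon$, and releases the result.
4. The result is compared with a $\chi^2_r$ quantile.

The numerical error raises the sensitivity to at most $78a$. It therefore affects neither privacy nor the limit theorems.

Each program has $O(K^2)$ variables. They are bounded once we add the harmless constraint $M_{00}\le2aK+1$. Constraint (3) is a linear matrix inequality by the Schur complement, and it holds strictly at $s=d=w=0$, $Z=0$, $M=aI$. The remaining constraints define a polytope. For rational inputs, the ellipsoid method in the affine hull of this polytope performs step 2 in polynomial time (Grötschel et al., 1988). For fixed $p$, the infima over $\theta$ can be taken over grids of mesh $1/n$ without affecting Theorem 3.

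## 5. Conclusion

Subset means permit private inference without a covariance estimate. Once $K$ is large compared with $r$, the privacy level at which full power is retained does not depend on $r$.

Several questions remain. The statistic used for Theorem 4 involves a nonconcave maximization, and we do not know whether that theorem can be attained in polynomial time. Theorem 3 treats only fixed $p$ and $r$. Finally, our method requires a trusted processor. Without one the problem is different; see Auddy et al. (2026) for private federated estimation.

## Appendix A. Proofs

**Lemma 1.** (i) *For every $t$ and every $v$ in the column space of $Y$,*
$$
V_t(Y)\ge2\sum_k\min(v_k,a)-\|v\|^2 .
$$
(ii) *If deleting a set $\mathcal B$ of rows leaves a regular matrix $Y_{-\mathcal B}$, then $V_0(Y)\le Q(Y_{-\mathcal B})+2a|\mathcal B|$.*

*Proof.* (i) Since $v^Tw=0$, we have $M_{00}\ge\|w-s\|^2\ge2v^Ts-\|v\|^2$. Also $v_ks_k+a(1-s_k)\ge\min(v_k,a)$.

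(ii) Setting all variables with an index in $\mathcal B$ to zero reduces the claim to $\mathcal B=\emptyset$. Take
$$
s=\mathbf 1,\quad w=\mathbf 1-u,\quad d_j=1-H_{jj},\quad Z=H-\operatorname{diag}(H),\quad M=F^TF.
$$
Then (1) follows from $HY=Y$, and (2) from $1+a\le2(1-a)$. Since $H^2=H$,
$$
M_{00}=Q,\quad M_{0j}=-u_j(1-H_{jj}),\quad M_{jj}=H_{jj}-H_{jj}^2,\quad M_{ij}=H_{ij}(1-H_{ii}-H_{jj}).
$$
Regularity gives (4). ∎

**Lemma 2.** *If $Y'$ differs from $Y$ only in row $j$ and $t<L$, then $V_{t+1}(Y')\le V_t(Y)+74a$.*

*Proof.* Take an optimal point for $V_t(Y)$. If $d_j=0$, then $w_j$ and row $j$ of $Z$ vanish, so the same point is feasible for $Y'$.

Otherwise put $\pi=d_j-Z_{jj}\ge(1-3\kappa)d_j>0$, so that $\pi Y_j=\sum_{k\ne j}Z_{kj}Y_k$. Let $c_0=w_j/\pi$, and let $c_i=Z_{ji}/\pi$ for $i\ge1$, $i\ne j$. Then $|c_0|\le4$ and $|c_i|\le4\kappa$. For $i,k\ne j$ define
$$
w'_k=w_k+c_0Z_{kj},\qquad Z'_{ki}=Z_{ki}+c_iZ_{kj},\qquad s'_k=s_k,\qquad d'_k=d_k,
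$$
and set every entry with an index $j$ to zero. Substituting for $\pi Y_j$ shows that (1) holds. It no longer involves row $j$, so it holds for $Y'$. Constraint (2) holds with $\gamma_t+12\kappa\le\gamma_{t+1}$.

Define a matrix $P$ on the coordinate vectors of $\mathbb R^{K+1}$ by $Pe_j=0$ and $Pe_i=e_i+c_ie_j$ for $i\ne j$, including $i=0$. Then $F'$ is $FP$ with row $j$ set to zero. Hence $M'=P^TMP\succeq F'^TF'$, which is (3). Row and column $j$ of $M'$ vanish, and for $i,l\ne j$,
$$
M'_{il}=M_{il}+c_iM_{jl}+c_lM_{ij}+c_ic_lM_{jj}.
$$
Using $\gamma_t\le3$ and $a\le1/12$, we obtain for $i,l\ge1$
$$
\begin{aligned}
|M'_{00}-M_{00}|&\le24a+48a=72a,\\
|M'_{0i}-M_{0i}|&\le12\kappa+60\kappa a\le17\kappa=a/L,\\
|M'_{il}-M_{il}|&\le24\kappa^2+48\kappa^2a\le\kappa/L .
\end{aligned}
$$
Thus (4) holds at level $t+1$. The objective increases by at most $72a+2a$. ∎

We use two published inequalities in the following forms.

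**Lemma 3.** (i) (Einmahl and Li, 2008.) *Let $\xi_1,\dots,\xi_m$ be i.i.d. centered elements of a separable Banach space, and let $U=\|m^{-1/2}\sum_i\xi_i\|$. If $\mathbb EU\le C$ and $\mathbb E\|\xi_1\|^\alpha\le C$ with $\alpha>2$, then*
$$
\mathbb P(U>t)\le C'e^{-c't^2}+C'm^{1-\alpha/2}t^{-\alpha}\qquad(t>0).
$$
(ii) (Oliveira, 2016.) *Let $Y_1,\dots,Y_K\in\mathbb R^r$ be i.i.d., with $\mathbb E(x^TY_1)^4\le C\{\mathbb E(x^TY_1)^2\}^2$ for all $x$. With probability at least $1-\delta$,*
$$
K^{-1}\sum_kY_kY_k^T\succeq\Big[1-C'\sqrt{\{r+\log(2/\delta)\}/K}\Big]\,\mathbb EY_1Y_1^T .
$$

In Lemmas 4 and 5 we take $\Omega=I$, by invariance, and assume $r=o(K)$ and $\Lambda=O(r)$. The rows $Y_k$ then have identity covariance and mean $\nu=\sqrt m\mu$, where $\|\nu\|^2=\Lambda/K\to0$. Also $W^\circ=\|S\|^2/K$. Assumption 1 gives
$$
\mathbb E(x^TY_1)^4\le C\|x\|^4,\qquad\mathbb E\|Y_1\|^4\le Cr^2,\qquad\mathbb E\|S\|^4\le CK^2r^2.\tag{A.1}
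$$
A subscript $(J)$ means that the rows in $J$ are omitted. By Lemma 3(ii), there is $\eta\to0$ such that, for each $J$ with $|J|\le2$, the event
$$
\mathcal E_J=\{A_{(J)}\succeq KI/(1+\eta)\}
$$
fails with probability at most $K^{-6}$. Since $0\le Q\le K$ and $|H_{ij}|\le1$, these failures contribute negligibly to the moments below.

**Lemma 4.** *Under Assumptions 1–2, $Q=W^\circ+o_p(\sqrt r+\Lambda)$.*

*Proof.* We first compute the mean,
$$
\mathbb EQ=r+o(1)+K(K-1)\mathbb EH_{12}.
$$
Condition on rows $3,\dots,K$, on the event $\mathcal E_{\{1,2\}}$. Let $B=A_{(1,2)}^{-1}$ and $h_{ij}=Y_i^TBY_j$. The Woodbury identity gives
$$
H_{12}=\frac{h_{12}}{(1+h_{11})(1+h_{22})-h_{12}^2},
$$
and the denominator is at least one. Put $z=\mathbb E\{Y_1/(1+h_{11})\}$. Conditionally,
$$
|\mathbb EH_{12}-z^TBz|\le\mathbb E|h_{12}|^3\le Cr^{3/2}/K^3 .
$$

Write $z=\{1-O(r/K)\}\nu+z_1$, where $z_1=\operatorname{Cov}\{Y_1,(1+h_{11})^{-1}\}$. We have
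$$
\operatorname{Var}\{(Y_1-\nu)^TB(Y_1-\nu)\}\le m^{-1}\operatorname{Var}(\xi^TB\xi)+2\operatorname{tr}B^2 .
$$
Therefore $\|z_1\|^2\le\operatorname{Var}h_{11}\le C(r+r^2/m)/K^2$. If $\xi$ is symmetric, comparing $Y_1$ with $2\nu-Y_1$ also gives $\|z_1\|\le2\|B\nu\|$. In either case of Assumption 2, $K\|z_1\|^2=o(\sqrt r)$.

For $\nu\ne0$, the ratio $K\nu^TB\nu/\|\nu\|^2$ is at most $1+\eta$. By Cauchy–Schwarz it is at least $K\|\nu\|^2/\nu^TA_{(1,2)}\nu$, which tends to one in probability. Bounded convergence now yields
$$
\mathbb EQ=r+\Lambda+o(\sqrt r+\Lambda),\qquad\text{while}\qquad\mathbb EW^\circ=r+\Lambda.\tag{A.2}
$$

We next bound the variance. For $0\le x\le1+\eta$ we have $(x-1)^2\le1+2\eta-x$. Applying this to the eigenvalues of $KA_{(k)}^{-1}$ gives, on $\mathcal E_{\{k\}}$,
$$
\|(KA_{(k)}^{-1}-I)S_{(k)}\|^2\le(1+2\eta)\|S_{(k)}\|^2-KQ_{(k)}.\tag{A.3}
$$
By (A.2) for $K-1$ rows, the right side has expectation $o(Kr)$ on this event.

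Let $t=Y_k^TA_{(k)}^{-1}S_{(k)}$ and $h=Y_k^TA_{(k)}^{-1}Y_k$. The Sherman–Morrison formula gives
$$
Q-Q_{(k)}=1-\frac{(1-t)^2}{1+h},
$$
so $|Q-Q_{(k)}-2t|\le2(t^2+h)$. Put $D=Q-\|S\|^2/K$ and $D_k=Q_{(k)}-\|S_{(k)}\|^2/K$. Then
$$
|D-D_k|\le2|Y_k^T(A_{(k)}^{-1}-I/K)S_{(k)}|+2(t^2+h)+\|Y_k\|^2/K .
$$
By (A.1) and (A.3), $\mathbb E(D-D_k)^2=o(r/K)+O(r^2/K^2)$. The Efron–Stein inequality gives $\operatorname{Var}D=o(r)$. Together with (A.2), this proves the lemma. ∎

**Lemma 5.** *Under the conditions of Theorem 2, $Y$ is regular with probability tending to one.*

*Proof.* For each $j$, the vectors $A_{(j)}^{-1}S_{(j)}$ and $A_{(j)}^{-1}Y_k$, $k\ne j$, are independent of $Y_j$. For finite $\alpha$ we have $m^{1-\alpha/2}b^{-\alpha}\le K^{-2}$. Apply Lemma 3(i), or the sub-Gaussian tail bound if $\alpha=\infty$, and take a union bound. This gives $\max_j\|Y_j\|=O_p(b\sqrt r)$. It also gives $|Y_j^Tx|\le O_p(b)\|x\|$, uniformly over $j$ and these vectors $x$.

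By Sherman–Morrison, $|Y_j^TA^{-1}y|\le|Y_j^TA_{(j)}^{-1}y|$ for every $y$. Moreover, $\max_j\|S_{(j)}\|=O_p(\sqrt{Kr})$. On $\bigcap_j\mathcal E_{\{j\}}$ we conclude that
$$
\max_{j\ne k}|H_{jk}|=O_p\Big(\frac{b^2\sqrt r}K\Big),\qquad
\max_jH_{jj}=O_p\Big(\frac{b^2r}K\Big),\qquad
\max_j|u_j|=O_p\Big(b\sqrt{\frac rK}\Big).
$$
By (7), these are $o_p(\kappa)$, $o_p(a)$ and $o_p(a)$. ∎

For Theorem 4 we use a bounded criterion, in the spirit of the clamped likelihood ratio of Canonne et al. (2019). Let $\sigma=\sqrt{r/K}$ and now put $a=\tau\sigma$. Let $\psi$ be truncation to $[-a,a]$, let $\rho=2\psi-\psi^2$, and define
$$
T(Y)=\sup_{\lambda\in\mathbb R^r}\sum_k\rho(\lambda^TY_k).
$$
This statistic is invariant under $Y\mapsto YB$. Changing one row changes it by at most $4a$.

**Lemma 6.** *Let the $Y_k$ be independent $N(0,I)$, with mean $\bar Y$. Suppose that $\tau$ exceeds an absolute constant and that $\sigma\le\tau^{-4}$.*

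(i) *With probability at least $1-Ce^{-\sqrt\tau}$, the supremum is attained at some $\hat\lambda$ such that*
$$
\|\hat\lambda-\bar Y\|^2\le C\sigma^2\tau^{-1/2},\qquad\#\{k:|\hat\lambda^TY_k|\le a/2\}\ge K/2 .
$$
(ii) *$\operatorname{Var}(T-K\|\bar Y\|^2)\le Cr\tau^{-1/2}$.*

*Proof.* (i) By the Vapnik–Chervonenkis and bounded difference inequalities, with probability at least $1-e^{-\sqrt\tau}$ the empirical and true probabilities of all halfspaces differ by at most $C\sigma\tau^{1/4}$. Integrating over levels, for any $f$ of total variation $v$ we get
$$
\sup_\lambda\Big|K^{-1}\sum_kf(\lambda^TY_k)-\mathbb Ef(\lambda^TY_1)\Big|\le Cv\sigma\tau^{1/4}.\tag{A.4}
$$
By symmetry, $\mathbb E\rho(\lambda^TY_1)\le-c\min(\|\lambda\|,a)^2$. Hence (A.4), with $v=4a$, shows that the criterion is negative outside the ball of radius $R=a\tau^{-1/3}$. The criterion vanishes at zero, so its maximum is attained in this ball.

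On the ball, $\mathbb P(|\lambda^TY_1|>a/2)\le\pi_0:=2\exp(-\tau^{2/3}/8)$. Thus (A.4) gives the counting claim. Applied to $\psi^2$, it also gives
$$
\Big|\sum_k\psi(\lambda^TY_k)^2-K\|\lambda\|^2\Big|\le Cr\tau^{-1/2}.\tag{A.5}
$$

Now let $f(x)=\psi(x)-x$. This function is odd, is 1-Lipschitz, and vanishes on $[-a,a]$. Take a net of the ball with mesh $\delta=\sigma/\tau$ and at most $(3\tau^2)^r$ points.

At a net point $\lambda_0$ we have $\mathbb E|f(\lambda_0^TY_1)|^j\le j!R^j\pi_0^{1/2}$ for $j\ge2$. By Bernstein's inequality, outside an event of probability $2e^{-r\tau}$,
$$
\Big|\sum_kf(\lambda_0^TY_k)\Big|\le CR\big(\pi_0^{1/4}\sqrt{Kr\tau}+r\tau\big)\le Cr\tau^{-1/2}.
$$
To pass to nearby points, let
$$
N=\sup_{\|\lambda-\lambda_0\|\le\delta}\Big|\sum_k\{f(\lambda^TY_k)-f(\lambda_0^TY_k)\}\Big|.
$$
Symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give $\mathbb E\Phi(N)\le\mathbb E\Phi(4\delta\|S\|)$ for convex increasing $\Phi$. Take $\Phi(x)=\exp\{x^2/(64\delta^2K)\}$. It follows that $N\le8\delta\sqrt{Kr\tau}=8r\tau^{-1/2}$ outside an event of probability $2^{r/2}e^{-r\tau}$.

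A union bound over the net, combined with (A.5), shows that uniformly on the ball
$$
\sum_k\rho(\lambda^TY_k)=K\|\bar Y\|^2-K\|\lambda-\bar Y\|^2+O(r\tau^{-1/2}).
$$
Finally, $\|\bar Y\|\le R$ with probability at least $1-e^{-\sqrt\tau}$. Comparing $\hat\lambda$ with $\bar Y$ proves (i).

(ii) Apply (i) also with row $k$ omitted and the same $a$, obtaining $\hat\lambda_k$. When both events hold,
$$
\rho(\hat\lambda_k^TY_k)\le T-T_{(k)}\le\rho(\hat\lambda^TY_k).
$$
Put $v_k=Y_k^TS_{(k)}/K$. Since $\rho$ is 3-Lipschitz, it follows that
$$
|T-T_{(k)}-\rho(v_k)|\le3|(\hat\lambda_k-S_{(k)}/K)^TY_k|+3|(\hat\lambda-\bar Y)^TY_k|+3\|Y_k\|^2/K .
$$
When either event fails, the left side is at most $6a$.

Square, sum over $k$ and take expectations. For the first term use independence, and for the second use $\mathbb E\|A\|_{\rm op}\le CK$. The total is at most
$$
C\big(r\tau^{-1/2}+K\sigma^4+Ka^2e^{-c\sqrt\tau}\big)\le Cr\tau^{-1/2}.
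$$
Next, $(\|S\|^2-\|S_{(k)}\|^2)/K=2v_k+\|Y_k\|^2/K$. Since $|\rho(v)-2v|\le3v^2/a$ and $\mathbb Ev_k^4\le C\sigma^4$, this increment differs from $\rho(v_k)$ by at most $C\sigma^2\tau^{-2}$ in mean square. The Efron–Stein inequality proves (ii). ∎

**Proof of Theorem 1.** The constraints depend on $Y$ only through the null space of $Y^T$. This gives part 1.

If $\tilde Q(Y)=r+aL$, then $\tilde Q(Y')\le\tilde Q(Y)$. Otherwise the minimum in (5) is attained at some $t<L$, because the term with $t=L$ is at least $r+aL$. Lemma 2 then gives $\tilde Q(Y')\le\tilde Q(Y)+74a+2a$. Exchanging $Y$ and $Y'$ proves part 2.

If $Y$ is regular, Lemma 1 with $v=u$ gives $V_t\ge Q\ge V_0$ for all $t$. This proves part 3. ∎

**Proof of Theorem 2.** By (7), the Laplace term is $o_p(\sqrt r)$. By passing to subsequences, we may assume that $\Lambda=O(r)$ or that $\Lambda/r\to\infty$.

In the first case, put $Y_k^\circ=Y_k-\nu$. Expanding $\|S\|^2$ and using (A.1) gives
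$$
W^\circ=r+\Lambda+K^{-1}\sum_{j\ne k}Y_j^{\circ T}Y_k^\circ+O_p\big(\sqrt\Lambda+r/\sqrt K\big).\tag{A.6}
$$
The third term has variance at most $2r$. Both claims now follow from Lemmas 4 and 5, Theorem 1(3) and $aL\ge\omega\sqrt r$.

In the second case, let $\Lambda_1=\min(\Lambda,\omega r)$. Then $\Lambda_1/r\to\infty$ and $\Lambda_1/K\le a^2$. Take $v_k=(\Lambda_1/\Lambda)\nu^TY_k$, which has mean $\Lambda_1/K$ and variance at most $\Lambda_1/K$. The tail bound used in Lemma 5 gives
$$
\max_kv_k\le a^2+O_p(b\sqrt{\omega r/K})=o_p(a).
$$
Also $\sum_kv_k=\Lambda_1\{1+o_p(1)\}$ and $\|v\|^2\le\Lambda_1\{1+o_p(1)\}$. By Lemma 1(i), $\min_tV_t\ge\Lambda_1\{1-o_p(1)\}$. Hence $(\tilde Q-r)/\sqrt r\to\infty$ in probability. ∎

**Proof of Corollary 1.** For fixed $r$, apply the Lyapunov central limit theorem and (8).

For $r\to\infty$ we use Theorem 1 of Hall (1984). It states that a degenerate U-statistic with kernel $h$ is asymptotically normal if
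$$
\mathbb Eh_2^2+K^{-1}\mathbb Eh^4=o\{(\mathbb Eh^2)^2\},\qquad h_2(x,y)=\mathbb E\,h(Y_1^\circ,x)h(Y_1^\circ,y).
$$
For $h(x,y)=x^Ty$ we have $h_2=h$, $\mathbb Eh^2=r$ and $\mathbb Eh^4\le Cr^2$. The claim follows from (A.6) and (8). ∎

**Proof of Theorem 3.** Let
$$
U_k=\sup_\theta\|Y_k(\theta)-\sqrt m\mu(\theta)\|,\qquad U=\sup_\theta\sqrt n\|\bar g(\theta)-\mu(\theta)\|.
$$
The maximal inequality for Lipschitz classes (van der Vaart, 1998, Example 19.7 and Corollary 19.35) gives $\mathbb EU_k+\mathbb EU\le C$. Thus Lemma 3(i) applies to $U_k$.

Fix $\beta\in(1/\alpha,1/2)$. Put $h=\omega^\beta b$ and $\mathcal B=\{k:U_k>h\}$. Since $m^{1-\alpha/2}b^{1-\alpha}\le K^{-1/2}$, integrating the tail bound gives
$$
\sum_{\mathcal B}(1+U_k)=O_p(\sqrt K\omega^{-\beta(\alpha-1)})=o_p(\sqrt K),\qquad \sum_{\mathcal B}(1+U_k)^2=o_p(K).\tag{A.7}
$$
It also gives $\sum_kU_k^2=O_p(K)$. Moreover,
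$$
a|\mathcal B|=O_p(\omega^{1-\alpha\beta})=o_p(1),\qquad h/\sqrt K=o(a),\qquad h^2/K=o(\kappa).\tag{A.8}
$$

Fix $R$. The following statements are uniform over $\|\theta-\theta_0\|\le R/\sqrt n$. For large $n$, $\|Y_k(\theta)\|\le1+U_k$. The law of large numbers and Assumption 4 give $A(\theta)/K=\Omega+o_p(1)$. The maximal inequality and Assumption 5 give
$$
S(\theta)/\sqrt K=\sqrt n\{\bar g(\theta_0)+G(\theta-\theta_0)\}+o_p(1).
$$
By (A.7), both expansions survive deletion of the rows in $\mathcal B$. Hence $Q(Y)$ and $Q(Y_{-\mathcal B})$ both equal $q_n(\theta)+o_p(1)$, where
$$
q_n(\theta)=n\big\|\Omega^{-1/2}\{\bar g(\theta_0)+G(\theta-\theta_0)\}\big\|^2=q_n(\bar\theta)+n(\theta-\bar\theta)^T\Sigma^{-1}(\theta-\bar\theta).
$$

For $Y_{-\mathcal B}$, the entries of $u$ are $O_p(h/\sqrt K)$ and those of $H$ are $O_p(h^2/K)$. By (A.8) it is regular with probability tending to one, and Lemma 1(ii) gives $V_0\le q_n+o_p(1)$.

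For the full matrix, $|u_k|\le O_p(K^{-1/2})(1+U_k)$. Thus $\sum_k(u_k-a)_+=o_p(1)$ by (A.7) and (A.8). Lemma 1(i) gives $\min_tV_t\ge q_n-o_p(1)$. As $aL\to\infty$,
$$
\sup_{\|\theta-\theta_0\|\le R/\sqrt n}|\tilde Q(\theta)-q_n(\theta)|=o_p(1).\tag{A.9}
$$

Now let $\|\theta-\theta_0\|>R/\sqrt n$. Put $\Delta=\sqrt m\|\mu(\theta)\|\ge cR/\sqrt K$, $e=\mu(\theta)/\|\mu(\theta)\|$ and
$$
v_k=\frac{e^TY_k(\theta)}{\sqrt K(1+\Delta)} .
$$
Then $2\sum_kv_k\ge\min(cR,\sqrt K)-2U$ and $|v_k|\le(1+U_k)/\sqrt K$. Lemma 1(i) and (A.7) yield
$$
\tilde Q(\theta)\ge\min(cR,\sqrt K,aL)-O_p(1),
$$
where the last term depends on neither $\theta$ nor $R$.

Both infima are therefore localized within $O_p(n^{-1/2})$ of $\theta_0$. By (A.9), we may replace $\tilde Q$ by $q_n$. Minimizing this quadratic and applying the central limit theorem proves parts 1 and 2.

Finally,
$$
\mathbb P\Big\{\tilde Q(\hat\theta)>\min_{\Theta_n}\tilde Q+x\Big\}\le Cn^pe^{-\varepsilon x/(160a)}.
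$$
If $a\log n=o(\varepsilon)$, then $\hat\theta$ minimizes $\tilde Q$ up to $o_p(1)$. Localization and (A.9) prove part 3. ∎

**Proof of Theorem 4.** *Upper bounds.* Let $\mathbb E_0$ denote expectation under $N(0,I)$. The statistic
$$
\mathcal W_G=r+T-\mathbb E_0T+4a\zeta/\varepsilon
$$
is $\varepsilon$-private and invariant, so we may take $\Omega=I$. Let $\mathbb P_\Lambda$ be the mixture in which $\mu$ is uniform on the sphere $n\|\mu\|^2=\Lambda$. By rotation invariance, $(T,W^\circ)$ has the same law under $\mathbb P_\Lambda$ as under any of its components. With $\mu,\mu'$ independent and uniform on this sphere,
$$
\mathbb E_0(d\mathbb P_\Lambda/d\mathbb P_0)^2=\mathbb E\exp(n\mu^T\mu')\le\exp\{\Lambda^2/(2r)\}.\tag{A.10}
$$

For part 2, choose $\tau\to\infty$ with $\tau=o(\varepsilon\sqrt K)$ and $\sigma\le\tau^{-4}$. Lemma 6(ii) gives $\mathcal W_G=W^\circ+o_p(\sqrt r)$ under $\mathbb P_0$. By (A.10), the same holds whenever $\Lambda=O(\sqrt r)$.

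For part 1, let $\tau$ be a large absolute constant. Under $\mathbb P_0$, $\operatorname{Var}T\le4Ka^2$. Hence $\mathcal W_G$ has mean $r$ and standard deviation at most
$$
s_0=6\tau\sqrt r\,\{1+(\varepsilon\sqrt K)^{-1}\}.
$$
Reject when $\mathcal W_G>r+10s_0$. The size is at most $0.01$.

To bound the power, start from a null matrix $Y$. Put $x_0=\|\bar Y\|$ and $e=\bar Y/x_0$. Draw $x_1\ge0$ independently with $Kx_1^2\sim\chi^2_r(\Lambda)$, and let $Y'_k=Y_k+(x_1-x_0)e$. Under both $\mathbb P_0$ and $\mathbb P_\Lambda$, the centered rows, the direction of the mean and the length of the mean are independent. Only the law of the length differs. So $Y'$ has the mixture law.

Suppose $\Lambda\ge C\sqrt r$. For suitable absolute constants, with probability at least $0.99$,
$$
Kx_0^2\ge cr,\qquad K(x_1^2-x_0^2)\ge\Lambda/2,\qquad K(x_0+x_1)^2\le C'(r+\Lambda).
$$
For $\tau$ large, the event in Lemma 6(i) also has probability at least $0.99$. On the intersection, $\hat\lambda^Te\ge x_0/2$. The function $\rho$ is nondecreasing and has slope at least one on $[-a,a]$. Evaluating the criterion for $Y'$ at $\hat\lambda$ therefore gives
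$$
T(Y')-T(Y)\ge\frac K4\min\{(x_1-x_0)x_0,\,a\}\ge c\min\{\Lambda,\sqrt{\Lambda r},Ka\}.
$$
This exceeds $20s_0$ when $\Lambda\ge C\Lambda^*$ and $K\ge C(r+\varepsilon^{-1})$. The power is then at least $0.97$.

*Lower bounds.* Let $f$ be the rejection probability of an $\varepsilon$-private test, given the data. Replacing one subset changes $f$ by at most $1-e^{-\varepsilon}\le\varepsilon$. Following Acharya et al. (2018), we combine this with a coupling.

By (A.10) and convexity, the Kullback–Leibler divergence $\mathrm{KL}$ of $\mathbb P_\Lambda$ from $\mathbb P_0$ is at most $\frac12\min(\Lambda^2/r,\Lambda)$. Since $\mathbb P_0$ is a product over subsets, Marton's (1986) inequality gives a coupling in which the expected number of differing subsets is at most $\sqrt{K\cdot\mathrm{KL}/2}$. Together with Pinsker's inequality, this yields
$$
\mathbb E_\Lambda f-\mathbb E_0f\le\frac12\min\Big\{\frac\Lambda{\sqrt r},\ \frac{\varepsilon\sqrt K\Lambda}{\sqrt r},\ \varepsilon\sqrt{K\Lambda}\Big\}.
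$$
The right side is at most $1/2$ if $\Lambda\le\Lambda^*/3$. This completes part 1.

For part 2, suppose that $K\varepsilon^2\le C$ along a subsequence and that a private statistic $\mathcal W$ satisfies (8) under $\mathbb P_0$. We may assume that $r$ is constant or tends to infinity. Let $f=\mathbb P(\mathcal W>r\mid\text{data})$. Then $\mathbb E|f-\mathbf 1\{W^\circ>r\}|\to0$.

Resample $\lfloor\delta K\rfloor$ subsets, and mark the resulting quantities with primes. The Efron–Stein inequality, applied conditionally on the other subsets, gives $\mathbb E(f-f')^2\le\delta K\varepsilon^2$. Thus
$$
\limsup\mathbb P(W^\circ>r\ge W^{\circ\prime})\le C\delta.\tag{A.11}
$$
If $r\to\infty$, the standardized pair is asymptotically normal with correlation $(1-\delta)^2$. The probability in (A.11) then tends to $\arccos\{(1-\delta)^2\}/(2\pi)\ge c\sqrt\delta$.

If $r$ is constant, the retained part of $\sqrt n\,\bar g$ lies within $\sqrt\delta$ of the sphere of radius $\sqrt r$ with probability at least $c\sqrt\delta$. Given such a value, the event in (A.11) has probability at least $c$. In both cases (A.11) fails for small $\delta$. ∎

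**Proof of Theorem 5.** The first condition follows from the last argument with $r=1$. For the second, suppose that $\varepsilon n^{(\alpha-2)/(2\alpha-2)}\le C$ along a subsequence.

Fix $0<t<1$ and put $\pi=(t/\sqrt n)^{\alpha/(\alpha-1)}$. Let $P=N(n^{-1/2},1)$. Let $P'$ be obtained from $P$ by replacing an observation with the value $\pi^{-1/\alpha}$, with probability $\pi$. Both sequences satisfy Assumptions 3–5, and their variances tend to one. The statistic therefore converges to $\chi^2_1(1)$ under $P$ and to $\chi^2_1((1+t)^2)$ under $P'$. The limiting probabilities that it exceeds one differ by at least $ct$.

In the natural coupling, the expected number of differing subsets is at most $n\pi$. Privacy bounds the same difference by $\varepsilon n\pi\le Ct^{\alpha/(\alpha-1)}$. This is a contradiction for small $t$. ∎

## References

Acharya, J., Sun, Z., Zhang, H., 2018. Differentially private testing of identity and closeness of discrete distributions. NeurIPS.

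Agarwal, S., Kamath, G., Majid, M., Mouzakis, A., Silver, R., Ullman, J., 2025. Private mean estimation with person-level differential privacy. SODA.

Auddy, A., Peng, X., Paul, S., 2026. Statistical limits and efficient algorithms for differentially private federated learning. arXiv:2605.18656.

Barber, R.F., Duchi, J.C., 2014. Privacy and statistical risk: formalisms and minimax bounds. arXiv:1412.4451.

Brown, G., Gaboardi, M., Smith, A., Ullman, J., Zakynthinou, L., 2021. Covariance-aware private mean estimation without private covariance estimation. NeurIPS.

Brown, G., Hopkins, S.B., Smith, A., 2023. Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. COLT.

Brown, G., Hayase, J., Hopkins, S.B., Kong, W., Liu, X., Oh, S., Perdomo, J.C., Smith, A., 2024. Insufficient statistics perturbation: stable estimators for private least squares. COLT.

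Canonne, C.L., Kamath, G., McMillan, A., Smith, A., Ullman, J., 2019. The structure of optimal private tests for simple hypotheses. STOC.

Canonne, C.L., Kamath, G., McMillan, A., Ullman, J., Zakynthinou, L., 2020. Private identity testing for high-dimensional distributions. NeurIPS.

Dunsche, M., Kutta, T., Dette, H., 2022. Multivariate mean comparison under differential privacy. Privacy in Statistical Databases.

Dwork, C., McSherry, F., Nissim, K., Smith, A., 2006. Calibrating noise to sensitivity in private data analysis. TCC.

Einmahl, U., Li, D., 2008. Characterization of LIL behavior in Banach space. Trans. Amer. Math. Soc. 360, 6677–6693.

Grötschel, M., Lovász, L., Schrijver, A., 1988. Geometric Algorithms and Combinatorial Optimization. Springer.

Hall, P., 1984. Central limit theorem for integrated square error of multivariate nonparametric density estimators. J. Multivariate Anal. 14, 1–16.

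Hopkins, S.B., Kamath, G., Majid, M., 2022. Efficient mean estimation with pure differential privacy via a sum-of-squares exponential mechanism. STOC.

Kasiviswanathan, S.P., Nissim, K., Raskhodnikova, S., Smith, A., 2013. Analyzing graphs with node differential privacy. TCC.

Kazan, Z., Shi, K., Groce, A., Bray, A., 2023. The test of tests: a framework for differentially private hypothesis testing. ICML.

Kuditipudi, R., Duchi, J., Haque, S., 2023. A pretty fast algorithm for adaptive private mean estimation. COLT.

Ledoux, M., Talagrand, M., 1991. Probability in Banach Spaces. Springer.

Levy, D., Sun, Z., Amin, K., Kale, S., Kulesza, A., Mohri, M., Suresh, A.T., 2021. Learning with user-level privacy. NeurIPS.

Liu, Y., Chen, X., Yang, W., 2023. A novel approach of empirical likelihood with massive data. arXiv:2303.07259.

Marton, K., 1986. A simple proof of the blowing-up lemma. IEEE Trans. Inform. Theory 32, 445–446.

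McSherry, F., Talwar, K., 2007. Mechanism design via differential privacy. FOCS.

Narayanan, S., 2022. Private high-dimensional hypothesis testing. COLT.

Narayanan, S., 2023. Better and simpler lower bounds for differentially private statistical estimation. arXiv:2310.06289.

Oliveira, R.I., 2016. The lower tail of random quadratic forms with applications to ordinary least squares. Probab. Theory Related Fields 166, 1175–1194.

Owen, A.B., 1988. Empirical likelihood ratio confidence intervals for a single functional. Biometrika 75, 237–249.

Owen, A.B., 1991. Empirical likelihood for linear models. Ann. Statist. 19, 1725–1747.

Qin, J., Lawless, J., 1994. Empirical likelihood and general estimating equations. Ann. Statist. 22, 300–325.

Smith, A., 2011. Privacy-preserving statistical estimation with optimal convergence rates. STOC.

van der Vaart, A.W., 1998. Asymptotic Statistics. Cambridge University Press.
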